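\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\Round}{\textsc{Round}}
\newcommand{\Restock}{\textsc{Restock}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\Nex}{N_{\mathrm{ex}}}
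\newcommand{\Nch}{N_{\mathrm{ch}}}

\title{Leftovers, Learning, and Restocking:\\ The Price of Indivisible Inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who stocks several products under a shared capacity observes only her sales, and cannot take back what did not sell. For non-stationary demand, regret of order $\sqrt T$ against the best fixed stock levels is known in two cases: when goods are divisible, and when unsold goods perish after every round. We settle the remaining case, in which units are indivisible and leftovers stay on the shelf. Its minimax regret is $\widetilde\Theta(T^{2/3})$.

We first give a polynomial-time algorithm with regret $\widetilde O((KV^2L)^{1/3}T^{2/3})$, up to a lower-order term. Here $K$ is the number of products, $V$ is the total capacity, and $L$ bounds the expected wait for a product's next customer. The algorithm resembles an approach that Agarwal, Niazadeh and Patil developed for ranking. It learns marginal probabilities and rounds them, so that each unit of probability mass either lowers the cost or produces a sample.

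Second, we prove that every algorithm has regret $\widetilde\Omega(T^{2/3})$, even with two products and a single slot, and even on demand processes for which divisible goods admit $O(\sqrt T)$ regret. The model charges nothing for switching products. However, space becomes free only after a sale, and under persistent demand this is the worst moment to switch. For $V\le K$ and worst-case capacity constraints, our two bounds match in $K$, $V$, $L$ and $T$ up to logarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Deciding what to stock is one of the basic applications of online learning. Retail shelves, vending machines and spare-part depots all hold a limited number of units, which must be divided among products whose demand is unknown and changes over time. The feedback is \emph{censored}: the seller sees what she sold, but not the customers who found a product missing. She therefore has to stock a product in order to learn about it.

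A second difficulty is that the seller has only partial control of her own action. She can add units, but only customers can remove them. If the shelf is full of a product that is not selling, she must wait before she can try another. This separates inventory control from bandit problems, where any arm can be pulled at any time.

Two lines of work obtain regret of order $\sqrt T$ for non-stationary demand, and each removes one feature of the problem. Online inventory optimization \citep{hihat,ichikawa,pineci} keeps the leftovers but treats goods as divisible. A sliver of each product then reveals a subgradient, and the stock can be moved in small steps. \citet{lugosi} keep the units indivisible but let them perish after every round, and conclude that the cost of censoring is negligible. To our knowledge, the optimal regret for goods that are both indivisible and durable has remained open. This leads to the following question:

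\begin{quote}
\emph{What is the minimax regret of stocking indivisible products under a shared capacity, when demand is non-stationary, only sales are observed, and unsold units carry over? In particular, is it still of order $\sqrt T$?}
\end{quote}

We show that it is not, and that the correct exponent is $2/3$.

\medskip
\noindent\textbf{Model.} There are $K$ products and a total capacity of $V$ units. There may also be capacities on individual products and on groups of consecutive products, such as shelves. In each of $T$ rounds the seller raises her leftover stock to a feasible integer vector, incurs the usual holding and lost-sales costs, and observes her sales. Demand is an arbitrary exogenous process, except that the expected wait for each product's next customer is at most $L$. The benchmark is the best fixed vector of stock levels in hindsight.

\medskip
\noindent\textbf{Main Technical Results.} Our characterization has two parts.

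\smallskip
\noindent(a) We give a polynomial-time algorithm whose regret is $\widetilde O((KV^2L)^{1/3}T^{2/3})$ plus a term of order $\sqrt T$ (Theorem~\ref{thm:ub}).

\smallskip
\noindent(b) We prove a lower bound of $\widetilde\Omega((KL)^{1/3}T^{2/3})$ under a single capacity constraint (Theorem~\ref{thm:lb}). It holds for $K\ge2$ when $V=1$, and for $K\geq 3$ when $V$ is arbitrary. With several shelves it becomes $\widetilde\Omega((K\min\{K,V\}^2L)^{1/3}T^{2/3})$ (Corollary~\ref{cor:lb}). This matches (a) for large $T$ whenever $V\le K$.

\smallskip
The exponent $2/3$ requires four features together. By the work cited above, it drops to $1/2$ if goods are divisible or if they perish. Appendix~\ref{app:ext} shows that it also drops to $1/2$ if demand is fully observed or if demand is i.i.d.

\medskip
\noindent\textbf{High-level Overview of Techniques.} Our upper bound has parallels with the work of \citet{anp} on ranking for users with limited attention. Their platform cannot dictate which arm is pulled, since it posts a list and the user looks at a prefix of unknown length. They handle this with two ideas. One is to learn in a polytope of marginal probabilities and peel a fractional point into integral actions. The other is to use the nested structure of prefixes so that each item yields either a large payoff or a sample.

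Our seller is in a similar position. The units of a product form a list, and demand consumes a prefix of unknown length. We run mirror descent on the probabilities of holding the $j$th unit of product $i$. We then round so that each product receives the floor or the ceiling of its fractional total. This moves some probability from high units to low ones, so high units are sampled too rarely for importance weighting. But low units sell first, so the mass that fails to produce a sample produces a saving instead. We build this exchange into the loss estimates. Their second moment is then $O(K+V)$, although there are $KV$ units. The rounding has a second benefit: redrawing it changes each product by at most one unit, which limits the stock that must be sold off.

For the lower bound, demand stays constant over segments of geometric length. The seller can abandon a product only just after it has sold, when it is known to keep selling for the rest of the segment. Any other product that she tries may get stuck for the same length of time. We show that every way of comparing products costs $\Omega(L)$ per comparison, including stocking several at once and leaving the slot empty. We then hide the best product in the multi-scale random walk of \citet{dekel}, which makes many comparisons necessary.

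\subsection{Further Related Work}

\noindent\emph{Stochastic demand.} \citet{huh} gave gradient methods with $O(\sqrt T)$ regret for one product with i.i.d.\ censored demand, and \citet{shi} treated several products under a warehouse capacity. For integer quantities, the gradient approach uses an indicator of lost sales. \citet{besbes} studied the value of that indicator for a perishable product. See \citet{han} for recent work on stochastic models with censoring.

\smallskip
\noindent\emph{Online inventory optimization.} \citet{hihat} removed the i.i.d.\ assumption for divisible goods. They proved $O(\sqrt T)$ regret when, in every round, all demands are bounded away from zero with conditional probability at least $\mu$. They also showed that some condition of this kind is necessary. \citet{ichikawa} and \citet{pineci} sharpened these guarantees, for a linear capacity and for general convex sets respectively. We borrow their device of maintaining a target that the physical stock follows as closely as it can.

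\smallskip
\noindent\emph{Indivisible units without leftovers.} \citet{lugosi} obtain $\widetilde O(\sqrt T)$ regret for perishable goods, including a version with several retailers. \citet{abd} round fractional allocations for the dark pool problem, and split their gradient estimate at the floor of the allocation. We use the same split with a different normalization. Their $T^{2/3}$ upper bound is unrelated to our lower bound, since their model has no leftovers. Our estimates are optimistically biased, in the spirit of implicit exploration \citep{kocak}.

\smallskip
\noindent\emph{Switching costs.} Batching turns $\sqrt T$ regret into $T^{2/3}$ regret with few switches \citep{arora}, and \citet{dekel} proved that this is optimal for bandits with an explicit switching cost. The exponent in our upper bound comes from batching, and the work lies in the dependence on $K$, $V$ and $L$. Our lower bound uses the random walk of \citet{dekel} and their way of bounding its information. The new step is to show that leftovers create a switching cost that the seller cannot avoid.

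\section{Preliminaries}
\label{sec:prelim}

Write $z(I)=\sum_{i\in I}z_i$ and $(a)_+=\max\{a,0\}$. Let $\cI$ be a family of intervals of $[K]$ with positive integer capacities $V_I$, where $[K]\in\cI$ and $V_{[K]}=V$. The fractional and integral stock vectors are
\[
\cY=\{y\in\mathbb R_+^K:\ y(I)\le V_I\ \text{for all } I\in\cI\},\qquad \cZ=\cY\cap\mathbb Z^K .
\]
The case $\cI=\{[K]\}$ is a \emph{single warehouse}. Any nested system of capacities has this form after the products are relabeled.

The seller starts with leftover $q_1=0$. In round $t$ she chooses $z_t\in\cZ$ with $z_t\ge q_t$. A demand $d_t\in\mathbb Z_+^K$ then arrives, and she observes only the sales $\min\{z_{t,i},d_{t,i}\}$. The next leftover is $q_{t+1,i}=(z_{t,i}-d_{t,i})_+$. Her loss is $\ell_t(z_t)$, where
\[
\ell_t(z)=\sum_{i=1}^K\ell_{t,i}(z_i),\qquad \ell_{t,i}(j)=h_i(j-d_{t,i})_++b_i(d_{t,i}-j)_+ .
\]
The costs $h_i,b_i\ge0$ are known and normalized so that $h_i+b_i\le1$. Restocking to a fixed $u\in\cZ$ in every round is always feasible, and we define
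\[
\Reg(T)\triangleq\E\Big[\sum_{t=1}^T\ell_t(z_t)-\min_{u\in\cZ}\sum_{t=1}^T\ell_t(u)\Big].
\]
Since $|\ell_t(z)-\ell_t(z')|\le\|z-z'\|_1$, the regret is always at most $2VT$.

The demand sequence may be deterministic or random, with any dependence across rounds and products. It is generated independently of the seller's random coins and does not react to her actions. We set $d_{t,i}=1$ for $t>T$.

\begin{definition}[Waiting time]
The demand has \emph{waiting time at most $L$} if, for all $i\in[K]$ and $t\ge0$,
\[
\E\big[\min\{s\ge1: d_{t+s,i}\ge1\}\ \big|\ d_1,\dots,d_t\big]\le L .
\]
\end{definition}

This covers deterministic sequences in which every product has a customer in any $L$ consecutive rounds. It also follows, with $L=1/\mu$, from the condition of \citet{hihat}. The seller knows $L$ and $T$.

Let $\theta_{t,i}(j)$ be the number of rounds, starting with round $t$, needed to see $j$ rounds of positive demand for product $i$. Applying the definition at $j$ successive stopping times gives
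\begin{equation}
\label{eq:wait}
\E[\theta_{t,i}(j)\mid d_1,\dots,d_{t-1},\text{ the seller's coins}]\le jL .
\end{equation}

Finally, for $j\ge0$ define
\[
c_{t,i}(j)=h_i-(h_i+b_i)\ind{d_{t,i}\ge j}.
\]
For $j\ge1$ this is the marginal cost $\ell_{t,i}(j)-\ell_{t,i}(j-1)$ of the $j$th unit. It is nondecreasing in $j$, and its values lie in a subinterval of $[-1,1]$ of length at most $1$. The sales reveal $c_{t,i}(j)$ for every $j\le z_{t,i}$.

\section{The Upper Bound}
\label{sec:ub}

\subsection{Stocking Probabilities, Rounding and Restocking}

We learn over the polytope
\[
\cP=\Big\{x\in[0,1]^{K\times V}:\ \Big(\sum\nolimits_{j}x_{ij}\Big)_{i\in[K]}\in\cY\Big\},
\]
where $x_{ij}$ is the intended probability of holding the $j$th unit of product $i$. A vector $u\in\cZ$ corresponds to the point $x^u\in\cP$ with $x^u_{ij}=\ind{j\le u_i}$. For $x\in\cP$ define
\begin{equation}
\label{eq:ykfm}
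y_i=\sum_{j}x_{ij},\qquad k_i=\lfloor y_i\rfloor,\qquad f_i=y_i-k_i,\qquad m_i=\sum_{j>k_i}x_{ij}.
\end{equation}
The first $k_i$ entries of row $i$ sum to at most $k_i$, so
\begin{equation}
\label{eq:fm}
f_i\le m_i .
\end{equation}

To round $y\in\cY$, let $Y_i=y_1+\dots+y_i$ and $Y_0=0$. For $U\in[0,1)$, define $n=\Round(y,U)$ by
\[
n_i=\lfloor Y_i+U\rfloor-\lfloor Y_{i-1}+U\rfloor .
\]
This is systematic sampling \citep{madow}. It is also what the peeling procedure of \citet{anp} gives on the matrix whose $i$th column is the law of $\lfloor Y_i+U\rfloor$ for uniform $U$. These columns increase stochastically, and repeatedly peeling off their lowest nonzero entries amounts to sweeping $U$ from $0$ to $1$.

\begin{lemma}
\label{lem:round}
Let $y\in\cY$, let $U$ be uniform on $[0,1)$, and let $n=\Round(y,U)$. Then $n\in\cZ$, and $n_i=k_i+B_i$ where $B_i$ is Bernoulli with mean $f_i$.
\end{lemma}
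\begin{proof}
For $I=\{i'+1,\dots,i\}$ we have $n(I)=\lfloor Y_{i'}+U+y(I)\rfloor-\lfloor Y_{i'}+U\rfloor$, which is either $\lfloor y(I)\rfloor$ or $\lceil y(I)\rceil$. The capacities are integers, so $n\in\cZ$. Taking $I=\{i\}$ and using $\E\lfloor Y+U\rfloor=Y$ gives the second claim.
\end{proof}

The rounded vector is only a \emph{target}, because leftovers may be in the way. Algorithm~\ref{alg:restock} goes through the missing units and adds those that fit.

\begin{algorithm}[ht]
\caption{$\Restock(q,n)$}
\label{alg:restock}
\begin{algorithmic}[1]
\State \textbf{Input:} leftover $q\in\cZ$, target $n\in\cZ$.
\State $z\leftarrow q$
\For{$i=1,\dots,K$}
\While{$z_i<n_i$ and adding a unit of product $i$ keeps $z$ in $\cZ$}
\State $z_i\leftarrow z_i+1$
\EndWhile
\EndFor
\State \textbf{Return:} $z$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:restock}
Suppose $z_t=\Restock(q_t,n_t)$ for targets $n_t\in\cZ$, and define the \emph{excess} $e_{t,i}=(z_{t,i}-n_{t,i})_+$. Then $e_1=0$, and
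\[
\|z_t-n_t\|_1\le3\|e_t\|_1,\qquad e_{t+1,i}\le(e_{t,i}-d_{t,i})_++(n_{t,i}-n_{t+1,i})_+ .
\]
\end{lemma}
\begin{proof}
Every product with $z_{t,i}<n_{t,i}$ lies in an interval $I\in\cI$ with $z_t(I)=V_I\ge n_t(I)$. Within such an interval the total shortfall is at most the total excess. Take a minimal family of these intervals that covers all such products. Among three intervals with a common point, one lies in the union of the other two, so no product is covered more than twice. The total shortfall is therefore at most $2\|e_t\|_1$, which gives the first inequality.

Restocking never adds a unit above the target. Hence $e_1=0$ and $e_{t+1,i}=(z_{t,i}-d_{t,i}-n_{t+1,i})_+$. The second inequality follows from $z_{t,i}\le n_{t,i}+e_{t,i}$.
\end{proof}

\subsection{The Algorithm}

We split the horizon into $N=\lceil T/\tau\rceil$ batches of $\tau$ rounds, the last of which may be shorter. Each batch uses one point $x\in\cP$ and one target $n=k+B$. In round $t$ the seller computes from her sales
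\[
\tilde a_{t,i}=c_{t,i}(\min\{k_i,z_{t,i}\}),\qquad
\tilde g_{t,i}=\big(c_{t,i}(k_i+1)-c_{t,i}(k_i)\big)\ind{z_{t,i}\ge k_i+1},
\]
and forms the estimate
\begin{equation}
\label{eq:est}
\hat c_{t,ij}=\tilde a_{t,i}+\ind{j>k_i}\frac{B_i\,\tilde g_{t,i}}{m_i},
\end{equation}
with the convention $0/0=0$. Importance weighting would divide by $f_i$, the probability of the sample. We divide by the larger quantity $m_i$. The difference $m_i-f_i$ is the mass that rounding has moved to lower units, and the saving on that mass pays for the bias.

The update is mirror descent \citep[see][]{audibert} with the divergence
\[
D(x,x')=\sum_{i,j}\Big(x_{ij}\ln\frac{x_{ij}}{x'_{ij}}-x_{ij}+x'_{ij}\Big).
\]
Writing $\kappa=\min\{K,V\}$ and $\Lambda=1+\ln(KV)$, we use the parameters
\begin{equation}
\label{eq:params}
\tau_*=\Big(\frac{\kappa^2L^2T}{V(K+V)\Lambda}\Big)^{1/3},\qquad
\tau=\big\lceil\max\{4VL,\tau_*\}\big\rceil,\qquad
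\eta=\sqrt{\frac{V\Lambda}{2N(K+V)}} .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Learning to Stock Indivisible Units}}
\label{alg:main}
\begin{algorithmic}[1]
\State $x^1_{ij}\leftarrow1/(KV)$ for all $i,j$.
\For{batch $r=1,\dots,N$}
\State Compute $y^r,k^r,f^r,m^r$ from $x^r$ by \eqref{eq:ykfm}.
\State Draw $U^r$ uniformly from $[0,1)$. Set $n^r\leftarrow\Round(y^r,U^r)$ and $B^r\leftarrow n^r-k^r$.
\For{each round $t$ of batch $r$}
\State Stock $z_t\leftarrow\Restock(q_t,n^r)$, observe the sales, and form $\hat c_t$ by \eqref{eq:est}.
\EndFor
\State $\hat\ell^r\leftarrow\frac1\tau\sum_{t\text{ in batch }r}\hat c_t$
\State $\tilde x_{ij}\leftarrow x^r_{ij}\exp(-\eta\hat\ell^r_{ij})$ for all $i,j$, and $x^{r+1}\leftarrow\argmin_{x\in\cP}D(x,\tilde x)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each batch requires one convex program with $KV$ variables and $O(KV+K^2)$ linear constraints. It can be solved to any precision in polynomial time, and as usual we treat its solution as exact.

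\begin{theorem}
\label{thm:ub}
For every system of capacities and every demand process with waiting time at most $L$, Algorithm~\ref{alg:main} with parameters \eqref{eq:params} satisfies
\[
\Reg(T)=O\Big((KV^2L\Lambda)^{1/3}\,T^{2/3}+V\sqrt{(K+V)L\Lambda T}\Big).
\]
\end{theorem}

The first term dominates once $T\ge V^2(K+V)^3L\Lambda/K^2$.

\subsection{Regret Analysis}

Let $u\in\cZ$ be a minimizer in hindsight, chosen as a function of the demand sequence alone. Write $n_t=n^r$ for each round $t$ of batch $r$. We first split the regret into the regret of mirror descent and the distance between the stock and its target.

\begin{lemma}
\label{lem:decomp}
$\displaystyle \Reg(T)\le\tau\,\E\sum_{r=1}^N\langle\hat\ell^r,x^r-x^u\rangle+4\,\E\sum_{t=1}^T\|z_t-n_t\|_1$.
\end{lemma}
\begin{proof}
Fix a round $t$ of batch $r$ and a product $i$, and drop these three indices. Put
\[
a=c(k),\qquad g=c(k+1)-c(k),\qquad \delta=|z-n| .
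\]
Then $0\le a-\tilde a\le1$ and $0\le\tilde g\le g\le1$. Since $n=k+B$,
\begin{equation}
\label{eq:own}
\ell(z)\le\ell(k)+B(a+g)+\delta .
\end{equation}
We claim that
\begin{equation}
\label{eq:comp}
\ell(u)\ge\ell(k)+\tilde a(u-k)+g(u-k)_+-\delta .
\end{equation}
If $u\ge k$, this holds because $c(j)\ge a+g\ge\tilde a+g$ for all $j>k$. If $u<k$, write $\ell(k)-\ell(u)=\sum_{j=u+1}^kc(j)$. The terms with $j\le z$ are at most $\tilde a$. There are at most $(k-z)_+\le\delta$ other terms, and each is at most $\tilde a+1$. This proves \eqref{eq:comp}.

Subtracting \eqref{eq:comp} from \eqref{eq:own} and using $k=y-f$ gives
\[
\ell(z)-\ell(u)\le\tilde a(y-u)+B\tilde g-g(u-k)_++a(B-f)+\big[f(a-\tilde a)+B(g-\tilde g)\big]+2\delta .
\]
The bracket vanishes if $z\ge n$, and otherwise it is at most $2\le2\delta$. By \eqref{eq:ykfm} and \eqref{eq:est},
\[
\sum_j\hat c_j(x_j-x^u_j)=\tilde a(y-u)+B\tilde g-(u-k)_+\frac{B\tilde g}{m}.
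\]
Combining the last two displays with $\tilde g\le g$, we obtain
\[
\ell(z)-\ell(u)\le\sum_j\hat c_j(x_j-x^u_j)+g(u-k)_+\Big(\frac Bm-1\Big)+a(B-f)+4\delta .
\]
Now condition on the whole demand sequence and on $U^1,\dots,U^{r-1}$. This fixes $a,g,u,k,f$ and $m$. By Lemma~\ref{lem:round} and \eqref{eq:fm}, $B$ has conditional mean $f\le m$. The second and third terms on the right therefore have nonpositive expectation. Summing over products and rounds proves the lemma.
\end{proof}

Next we bound the regret of mirror descent and the distance that it moves.

\begin{lemma}
\label{lem:omd}
If $\eta\le1$, then
\[
\E\sum_{r=1}^N\langle\hat\ell^r,x^r-x^u\rangle\le\sqrt{8NV(K+V)\Lambda},\qquad
\E\sum_{r=1}^N\|x^{r+1}-x^r\|_1^2\le4V^2\Lambda .
\]
\end{lemma}
\begin{proof}
We have $\hat\ell^r_{ij}=\bar a_i+\ind{j>k^r_i}B^r_i\bar g_i/m^r_i$ for some $\bar a_i\in[-1,1]$ and $\bar g_i\in[0,1]$. Hence $\eta\hat\ell^r_{ij}\ge-1$, and by \eqref{eq:fm},
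\begin{equation}
\label{eq:second}
\E\sum_{i,j}x^r_{ij}(\hat\ell^r_{ij})^2\le2\,\E\sum_iy^r_i+2\,\E\sum_i\frac{B^r_i}{m^r_i}\le2(K+V).
\end{equation}
The point $x^1$ has total mass $1$, so it lies in $\cP$, and $D(x^u,x^1)\le V\ln(KV)+1\le V\Lambda$. Summing Fact~\ref{fact:omd} over batches bounds the first quantity by $V\Lambda/\eta+2\eta N(K+V)$, which equals the stated value.

Facts~\ref{fact:omd} and~\ref{fact:move}, together with \eqref{eq:second}, give $\E\|x^{r+1}-x^r\|_1^2\le4V\cdot2\eta^2(K+V)=4V^2\Lambda/N$.
\end{proof}

It remains to bound the time spent waiting for customers to remove unwanted units.

\begin{lemma}
\label{lem:mismatch}
If $\eta\le1$, then $\E\sum_{t=1}^T\|z_t-n_t\|_1\le96L(\kappa N+V^2\Lambda)$.
\end{lemma}
\begin{proof}
Let $t_r$ be the first round of batch $r$ and let $e^r=e_{t_r}$. This vector is determined by the earlier demands and the seller's coins. By Lemma~\ref{lem:restock}, the excess of product $i$ does not increase within a batch, and each round of positive demand lowers it by at least one until it reaches zero. So by \eqref{eq:wait},
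\begin{equation}
\label{eq:within}
\E\sum_{t\text{ in batch }r}e_{t,i}\le\E\sum_{j=1}^{e^r_i}\theta_{t_r,i}(j)\le L\,\E\,\frac{e^r_i(e^r_i+1)}2\le L\,\E\,(e^r_i)^2 .
\end{equation}

For $r<N$ let $\Delta^r_i=(n^r_i-n^{r+1}_i)_+$. Since $e^r_i\le V$, Lemma~\ref{lem:restock} also gives
\[
e^{r+1}_i\le e^r_i\,\ind{\theta_{t_r,i}(V)>\tau}+\Delta^r_i .
\]
By \eqref{eq:wait} and Markov's inequality, the indicator has conditional mean at most $VL/\tau\le1/4$. Therefore $\E\|e^{r+1}\|_2^2\le\frac12\E\|e^r\|_2^2+2\,\E\|\Delta^r\|_2^2$. As $e^1=0$, summing gives
\[
\sum_{r\le N}\E\|e^r\|_2^2\le4\sum_{r<N}\E\|\Delta^r\|_2^2 .
\]
At most $\kappa$ coordinates of $n^r$, and hence of $\Delta^r$, are nonzero. Each satisfies $\Delta^r_i\le|y^r_i-y^{r+1}_i|+2$. Thus $\|\Delta^r\|_2^2\le8\kappa+2\|x^{r+1}-x^r\|_1^2$, and Lemma~\ref{lem:omd} yields $\sum_r\E\|e^r\|_2^2\le32(\kappa N+V^2\Lambda)$. The claim follows from \eqref{eq:within} and $\|z_t-n_t\|_1\le3\|e_t\|_1$.
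\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We first show that
\begin{equation}
\label{eq:total}
\Reg(T)\le4\sqrt{\tau TV(K+V)\Lambda}+\frac{768\,\kappa LT}{\tau}+384\,LV^2\Lambda .
\end{equation}
If $T\le\tau\Lambda$, the first term already exceeds $2VT$. Otherwise $\Lambda<N\le2T/\tau$, so $\eta\le1$, and \eqref{eq:total} follows from Lemmas~\ref{lem:decomp}, \ref{lem:omd} and~\ref{lem:mismatch}.

We have $\tau_*\le\tau\le2\max\{4VL,\tau_*\}$ and $\kappa(K+V)\le2KV$. Hence the first two terms of \eqref{eq:total} are within the claimed bound. If $T\ge VL\Lambda$, then $LV^2\Lambda\le V\sqrt{VL\Lambda T}$, which handles the third term. If $T<VL\Lambda$, then $\Reg(T)\le2VT\le2V\sqrt{VL\Lambda T}$.
\end{proof}

\section{The Lower Bound}
\label{sec:lb}

We now show that the exponent in Theorem~\ref{thm:ub} cannot be improved.

\begin{theorem}
\label{thm:lb}
There are absolute constants $c,c_0>0$ such that the following holds. Consider a single warehouse with either $V=1$ and $K\ge2$, or $V\ge2$ and $K\ge3$. Let $L\ge8$ and $T/\ln(2T)\ge c_0KL$. There are costs such that, for every algorithm, some demand process with waiting time at most $L$ forces
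\[
\Reg(T)\ge c\,(KL)^{1/3}\Big(\frac{T}{\ln T}\Big)^{2/3}.
\]
Moreover, in every round of this process, all $K$ demands are at least $1$ with conditional probability at least $4^{1-K}/L$.
\end{theorem}

The last sentence means that the process satisfies the condition of \citet{hihat}. For example, $K=2$ and $L=8$ give $\mu=1/32$. On the same demand processes, divisible goods therefore admit regret $O(\sqrt T)$.

\begin{corollary}
\label{cor:lb}
Let $K\ge2$ and $V\ge1$, and let $L$ and $T$ be as in Theorem~\ref{thm:lb}. There are costs and a system of capacities with $V_{[K]}=V$ for which every algorithm has worst-case regret
\[
\Omega\Big(\big(K\min\{K,V\}^2L\big)^{1/3}\,(T/\ln T)^{2/3}\Big).
\]
\end{corollary}

\subsection{Warm Up: Why Switching Is Costly}

The following calculation is only for intuition. Take two products and one slot. Let each demand be a fair coin, and let both coins be tossed again with probability $\lambda$ in each round. If the product in the slot has no demand, the seller cannot remove it. If it has just sold, she may replace it. But it will keep selling until the next toss, which is $(1-\lambda)/\lambda$ rounds away on average, while its replacement sells in those rounds only with probability $1/2$. Every switch thus loses about $1/(2\lambda)$ sales.

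A proof has to cover two further options. The seller may keep the slot empty, and when $V\ge2$ she may hold several products side by side.

\subsection{The Instance}

All holding costs are zero. There are $K'$ \emph{test products}, labeled $1,\dots,K'$, each with $b_i=1/2$. If $V=1$, we take $K'=K$. If $V\ge2$, we take $K'=K-1$, and the last product is a \emph{staple} with $b_K=1$ and demand $V-1$ in every round. In both cases $K'\ge\max\{2,K/2\}$. Set
\[
\lambda=\frac4L,\quad \Gamma=\lfloor\log_2T\rfloor+1,\quad \sigma^2=\frac1{2^{10}\Gamma},\quad
\epsilon=\Big(\frac{K'}{2^{15}\lambda T\Gamma^2}\Big)^{1/3},\quad M=\lambda T\epsilon,\quad T_0=\Big\lceil \frac T2\Big\rceil .
\]
Then $\lambda\le1/2$. If $c_0$ is large enough, we also have $\lambda T\ge2$, $\epsilon\le1/8$ and $M\ge48$.

Draw the following three objects independently.
\begin{itemize}
\item A \emph{best product} $\chi$, uniform on $[K']$.
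\item A partition of time into \emph{segments}. Round $1$ starts a segment, and every later round starts a new one independently with probability $\lambda$. Let $s(t)$ be the index of the segment containing round $t$.
\item The random walk of \citet{dekel}, indexed by segments. Set $W_0=0$ and $W_s=W_{\rho(s)}+\zeta_s$ for $s\in[T]$. Here the $\zeta_s$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\rho(s)$ is $s$ minus the largest power of two dividing $s$.
\end{itemize}
Let $\clip$ be the projection onto $[1/4,3/4]$ and define
\[
p_{s,i}=\clip\big(\tfrac12+W_s+\epsilon\ind{i=\chi}\big).
\]
Given these objects, draw independent Bernoulli variables $\xi_{s,i}$ with means $p_{s,i}$. The demand for test product $i$ is $d_{t,i}=\xi_{s(t),i}$.

Each fixed value of $(\chi,W)$ defines a demand process. In that process, whatever the past, each product has positive demand with probability at least $\lambda/4=1/L$. So the waiting time is at most $L$. Likewise, all products have positive demand with probability at least $\lambda4^{-K}=4^{1-K}/L$.

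We need two properties of the walk. First, $W_s$ is a sum of at most $\Gamma$ increments, one for each nonzero binary digit of $s$. By Chebyshev's inequality,
\begin{equation}
\label{eq:depth}
\bP(|W_s|>1/8)\le64\,\Gamma\sigma^2=1/16 .
\end{equation}
Second, the intervals $(\rho(s),s]$ of any given length are disjoint, and there are at most $\Gamma$ lengths. So for every $s'$,
\begin{equation}
\label{eq:width}
\big|\{s\in[T]:\ \rho(s)<s'\le s\}\big|\le\Gamma .
\end{equation}

Fix an algorithm. Let $R$ be its expected regret, averaged over $(\chi,W)$, against the vector that holds one unit of $\chi$ and $V-1$ units of the staple. Some value of $(\chi,W)$ has $\Reg(T)\ge R$, so it suffices to bound $R$ from below.

\subsection{Regret Analysis}

Let $S_t$ be the set of test products in stock in round $t$. A \emph{probe} of product $i$ occurs in the first round of a segment in which $i\in S_t$, whether the unit is new or left over. The first probe of segment $s$ is its \emph{lead probe}, and the probed product $I_s$ is its \emph{lead}. All other probes are \emph{extra}. Simultaneous probes are ordered with $I_{s-1}$ first if it is among them, and then by index. A segment without probes has $I_s=I_{s-1}$, and we set $I_0=0$. A \emph{lead change} is a lead probe with $I_s\ne I_{s-1}$.

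Let $J_t=I_{s(t)}$ if the current segment has had a probe by round $t$, and let $J_t=0$ otherwise. We put $p_{s,0}=\xi_{s,0}=0$. Let $Z_t$ be the number of products that have had an extra probe in the current segment by round $t$ and have zero demand in that segment.

\begin{lemma}
\label{lem:charge}
The regret satisfies
\begin{align}
2R&\ge\frac14\sum_{t=1}^T\bP(S_t=\emptyset)+\sum_{t=1}^T\E Z_t,\label{eq:A}\\
2R&\ge\epsilon\sum_{t=1}^{T_0}\Big(\bP(J_t\ne\chi)-\frac1{16}\Big).\label{eq:B}
\end{align}
\end{lemma}
\begin{proof}
Fix $t$ and write $s=s(t)$. Holding $|S_t|$ test products displaces at least $(|S_t|-1)_+$ units of the staple. When $V=1$ this number is zero. So twice the regret of round $t$ is at least $\xi_{s,\chi}-G_t$, where
\[
G_t=\sum_{i\in S_t}\xi_{s,i}-2(|S_t|-1)_+ .
\]
We claim that
\begin{equation}
\label{eq:pathwise}
G_t\le\xi_{s,J_t}-\ind{S_t=\emptyset,\ J_t\ne0}-Z_t .
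\end{equation}
The reason is that a probed product with zero demand stays in stock for the rest of the segment. There are three cases.
\begin{itemize}
\item If $J_t=0$, then both sides are zero.
\item If $J_t\ne0$ and $S_t=\emptyset$, then $\xi_{s,J_t}=1$ and $Z_t=0$, and again both sides are zero.
\item If $S_t\ne\emptyset$, then exactly $Z_t+1-\xi_{s,J_t}$ members of $S_t$ have zero demand. Hence $G_t=\xi_{s,J_t}-Z_t-(|S_t|-1)$.
\end{itemize}

Before the lead probe, the seller observes none of the variables $\xi_{s,i}$. So $J_t$ is determined by the partition, her coins, and the demands of earlier segments. It follows that $\E\,\xi_{s,J_t}=\E\,p_{s,J_t}$, and \eqref{eq:pathwise} gives
\[
2R\ge\sum_{t=1}^T\E\Big[\big(p_{s(t),\chi}-p_{s(t),J_t}\big)+\ind{S_t=\emptyset,\ J_t\ne0}+Z_t\Big].
\]
All three terms are nonnegative. The first is at least $1/4$ when $J_t=0$, which proves \eqref{eq:A}. It is at least $\epsilon$ when $J_t\ne\chi$ and $|W_{s(t)}|\le1/8$, since no clipping occurs in that case. The partition is independent of $W$, so \eqref{eq:depth} now gives \eqref{eq:B}.
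\end{proof}

Let $\Nex$ and $\Nch$ be the numbers of extra probes and lead changes in the first $T_0$ rounds. These are the seller's opportunities to compare two products. The next lemma shows that they cost $\Omega(L)$ each on average.

\begin{lemma}
\label{lem:count}
$\E[\Nex+\Nch]\le3+64\lambda R$.
\end{lemma}
\begin{proof}
Whether product $i$ has an extra probe in round $t\le T_0$ is decided without observing $\xi_{s(t),i}$. Given such a probe, $\xi_{s(t),i}=0$ with probability at least $1/4$. In that case the probe contributes $1$ to $Z_{t'}$ for every round $t'\ge t$ of the segment. Later segment boundaries are independent of everything up to round $t$, so the expected number of these rounds is
\[
\sum_{j=0}^{T-t}(1-\lambda)^j\ge\frac{1-\exp(-\lambda T/2)}{\lambda}\ge\frac1{2\lambda}.
\]
Thus $\sum_t\E Z_t\ge\E\Nex/(8\lambda)$, and \eqref{eq:A} gives
\begin{equation}
\label{eq:nex}
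\E\Nex\le16\lambda R .
\end{equation}

Call a segment \emph{late} if $S_t=\emptyset$ in its first round $t$. For $t\ge2$, the set $S_t$ is independent of whether round $t$ starts a segment. By \eqref{eq:A}, the expected number of late segments is at most
\[
1+\lambda\sum_t\bP(S_t=\emptyset)\le1+8\lambda R .
\]

Now consider a lead change that is counted in $\Nch$ and occurs in a segment $s\ge2$. Let $t\le T_0$ be the first round of that segment. One of the following holds.
\begin{enumerate}
\item[(i)] Segment $s$ or segment $s-1$ is late. The expected number of such changes is at most $2+16\lambda R$.
\item[(ii)] Segment $s-1$ has an extra probe. There are at most $\Nex$ such changes.
\item[(iii)] Segment $s-1$ has exactly one probe, and $S_t$ contains a product other than $I_{s-1}$.
\end{enumerate}
To count (iii), let $A_t$ be the event that segment $s(t-1)$ has had exactly one probe by round $t-1$ and that $S_t$ contains a product other than the probed one. This event is independent of whether round $t$ starts a segment. If $A_t$ occurs and round $t$ does not start a segment, then round $t$ has an extra probe. The expected number of changes of type (iii) is therefore at most
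\[
\lambda\sum_{t=2}^{T_0}\bP(A_t)\le\frac{\lambda}{1-\lambda}\,\E\Nex\le\E\Nex .
\]
Adding one change for the first segment gives $\E\Nch\le3+16\lambda R+2\,\E\Nex$. The lemma follows from \eqref{eq:nex}.
\end{proof}

Finally, we show that $M$ comparisons are too few to find the best product. For $i\in[K']$ define the event
\[
F_i=\big\{\Nex+\Nch\le M,\ \text{and } J_t=i \text{ in more than half of the rounds } t\le T_0\big\}.
\]

\begin{lemma}
\label{lem:info}
$\bP(F_\chi)\le5/8$.
\end{lemma}
\begin{proof}
Condition on the partition and on the seller's coins. Let $\bP_i$ be the law given $\chi=i$, and let $\bP_0$ be the law when $\epsilon$ is replaced by $0$.

We record a transcript of the first $T_0$ rounds, cutting the last segment at round $T_0$. For each segment $s$ in turn, we record
\[
O_s=W_s+\epsilon\ind{I_s=\chi},
\]
followed by the outcomes $\xi_{s,j}$ of its probes in order. We stop just before recording an entry whose lead change or extra probe would bring the total number of these above $M$. The transcript contains everything that the seller has observed. Hence its earlier entries determine which quantity is recorded next, including the value of $I_s$, and whether we stop. The stopped transcript also determines each event $F_i$.

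Let $\KL_i$ be the relative entropy of the law of the stopped transcript under $\bP_0$ with respect to its law under $\bP_i$. We bound $\sum_i\KL_i$ by the chain rule and Fact~\ref{fact:kl}. There are three kinds of entries.
\begin{itemize}
\item Given the earlier entries, $O_s$ is Gaussian with variance $\sigma^2$. Its mean is $O_{\rho(s)}$ under $\bP_0$, where $O_0=0$. Under $\bP_i$ its mean is $O_{\rho(s)}+\epsilon(\ind{I_s=i}-\ind{I_{\rho(s)}=i})$. Summed over $i$, this entry contributes at most $(\epsilon^2/\sigma^2)\ind{I_s\ne I_{\rho(s)}}$. If the indicator is $1$, some segment in $(\rho(s),s]$ has a lead change. By \eqref{eq:width}, each lead change accounts for at most $\Gamma$ such entries.
\item The outcome of a lead probe has mean $\clip(\frac12+O_s)$ under every law, and contributes nothing.
\item The outcome of an extra probe of product $j$ has mean $\clip(\frac12+O_s)$ under $\bP_0$. Under $\bP_i$ its mean is $\clip(\frac12+O_s+\epsilon\ind{j=i}-\epsilon\ind{I_s=i})$. The means differ for at most two values of $i$, so the total contribution is at most $32\epsilon^2/3\le\Gamma\epsilon^2/\sigma^2$.
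\end{itemize}
By the stopping rule and the choice of parameters,
\[
\sum_{i=1}^{K'}\KL_i\le\frac{M\Gamma\epsilon^2}{\sigma^2}=2^{10}\lambda T\Gamma^2\epsilon^3=\frac{K'}{32}.
\]
The events $F_i$ are disjoint. Pinsker's and Jensen's inequalities now give
\[
\frac1{K'}\sum_i\bP_i(F_i)\le\frac1{K'}\sum_i\bP_0(F_i)+\sqrt{\frac1{2K'}\sum_i\KL_i}\le\frac12+\frac18 .
\]
Averaging over the partition and the coins completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Suppose first that $\E[\Nex+\Nch]>M/8$. Since $M\ge48$, Lemma~\ref{lem:count} gives $64\lambda R\ge M/16$, that is, $R\ge\epsilon T/2^{10}$.

Otherwise, $\bP(\Nex+\Nch>M)\le1/8$ by Markov's inequality. Together with Lemma~\ref{lem:info}, this shows that with probability at least $1/4$ we have $J_t\ne\chi$ in at least half of the first $T_0$ rounds. Hence $\sum_{t\le T_0}\bP(J_t\ne\chi)\ge T_0/8$, and \eqref{eq:B} gives $R\ge\epsilon T_0/32\ge\epsilon T/64$.

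In both cases
\[
R\ge\frac{\epsilon T}{2^{10}}=2^{-15}\Big(\frac{K'L}{4\Gamma^2}\Big)^{1/3}T^{2/3},
\]
and the theorem follows from $K'\ge K/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
Let $v=\min\{V,\lfloor K/2\rfloor\}$, so that $v\ge\min\{K,V\}/3$. Divide the products into $v$ intervals with at least $\lfloor K/v\rfloor\ge2$ products each, and give each interval capacity $1$. Draw an independent copy of the one-slot instance on each interval. Seen from one interval, the demands on the others are additional independent coins, so the bound on $R$ applies to every interval. The loss is additive, and holding the best product of every interval is feasible. The total regret is therefore $\Omega\big(v\,(KL/v)^{1/3}(T/\ln T)^{2/3}\big)$.
\end{proof}

\section{Conclusion}

We studied online inventory control with indivisible units, shared capacities, censored non-stationary demand and leftovers, and showed that its minimax regret is $\widetilde\Theta(T^{2/3})$. The upper bound learns marginal stocking probabilities and pays for missing samples with the savings from rounding. The lower bound shows that leftovers act as a switching cost. For $V\le K$, large $T$ and worst-case capacities, the rate is $(KV^2L)^{1/3}T^{2/3}$ up to logarithmic factors.

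Our bounds do not determine the dependence on $V$ for a single warehouse, or when $V$ is much larger than $K$. The lower bound also needs competition between products, so it does not apply when $K=1$.

\appendix

\section{Technical Facts and Lemmas}

The facts in this section are standard; see \citet{lattimore} for background.

\begin{fact}[Mirror descent step]
\label{fact:omd}
Let $x\in\cP$ have positive entries and suppose $\eta\hat\ell_{ij}\ge-1$ for all $i,j$. Let $\tilde x_{ij}=x_{ij}\exp(-\eta\hat\ell_{ij})$ and $x'=\argmin_{w\in\cP}D(w,\tilde x)$. Then $x'$ has positive entries, and for every $w\in\cP$,
\[
\eta\langle\hat\ell,x-w\rangle\le D(w,x)-D(w,x')+\eta^2\sum_{i,j}x_{ij}\hat\ell_{ij}^{\,2}.
\]
In particular, $D(x,x')\le\eta^2\sum_{i,j}x_{ij}\hat\ell_{ij}^{\,2}$.
\end{fact}
\begin{proof}
Positivity holds because $\cP$ contains a positive point and $a\ln a$ has slope $-\infty$ at $0$. Direct calculation gives $\eta\langle\hat\ell,x-w\rangle=D(w,x)-D(w,\tilde x)+D(x,\tilde x)$. The Pythagorean inequality for Bregman projections gives $D(w,\tilde x)\ge D(w,x')$. The bound on $D(x,\tilde x)$ follows from $\exp(-a)-1+a\le a^2$ for $a\ge-1$. For the last claim take $w=x$.
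\end{proof}

\begin{fact}
\label{fact:move}
For $x,x'\in\cP$ with positive entries, $\|x-x'\|_1^2\le4V\,D(x,x')$.
\end{fact}
\begin{proof}
For $a,a'>0$ we have $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$. Apply the Cauchy--Schwarz inequality together with $\sum_{i,j}(\sqrt{x_{ij}}+\sqrt{x'_{ij}})^2\le4V$.
\end{proof}

\begin{fact}
\label{fact:kl}
The relative entropy between $\mathcal N(a,\sigma^2)$ and $\mathcal N(a',\sigma^2)$ is $(a-a')^2/(2\sigma^2)$. Between Bernoulli laws with means $p,p'\in[1/4,3/4]$ it is at most $16(p-p')^2/3$. For any laws $P,Q$ and any event $F$, Pinsker's inequality states that $Q(F)\le P(F)+\sqrt{\KL(P\|Q)/2}$.
\end{fact}

\section{Extensions: Two Settings with $\sqrt T$ Regret}
\label{app:ext}

We show that the lower bound needs both censoring and non-stationarity. Without either one, standard methods can change the target rarely, and the next lemma then bounds the effect of leftovers.

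\begin{lemma}
\label{lem:lazy}
Suppose each target $n_t\in\cZ$ is determined by the earlier demands and the seller's coins, and $z_t=\Restock(q_t,n_t)$. Then
\[
\E\sum_{t=1}^T\|z_t-n_t\|_1\le3VL\;\E\sum_{t=2}^T\|n_t-n_{t-1}\|_1 .
\]
\end{lemma}
\begin{proof}
Fix a product, drop its index, and let $\Delta_s=(n_{s-1}-n_s)_+$. Iterating Lemma~\ref{lem:restock} gives, for $t'\le t$,
\[
e_t\le\Big(e_{t'}-\sum_{s=t'}^{t-1}d_s\Big)_++\sum_{s=t'+1}^t\Delta_s .
\]
Take the largest $t'$ with $\sum_{s=t'}^{t-1}d_s\ge V$, or $t'=1$ if there is none. The first term then vanishes, and every $s\in(t',t]$ has $t-s<\theta_s(V)$. Summing over $t$ gives $\sum_te_t\le\sum_s\Delta_s\theta_s(V)$. Now apply \eqref{eq:wait} and $\|z_t-n_t\|_1\le3\|e_t\|_1$.
\end{proof}

\subsection{Observed Demand}

\begin{proposition}
If $d_t$ is revealed after every round, then regret $O(KV^{3/2}\sqrt{LT})$ is achievable.
\end{proposition}
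\begin{proof}
The formula for $\ell_t$ defines a convex function on $\cY$ with subgradients of norm at most $\sqrt K$. Run projected gradient descent from $y_1=0$ with step size $\alpha$. Its regret is at most $V^2/(2\alpha)+\alpha KT/2$ \citep{zinkevich}, and $\|y_t-y_{t-1}\|_1\le\alpha K$.

Reusing randomness as in \citet{kalai}, draw one uniform $U$ and set $n_t=\Round(y_t,U)$ for all $t$. Condition on the demands. The points $y_t$ do not depend on $U$, and each $\ell_{t,i}$ is linear between consecutive integers. So $\E\,\ell_t(n_t)=\ell_t(y_t)$. Since $\E|\lfloor Y+U\rfloor-\lfloor Y'+U\rfloor|=|Y-Y'|$, we also have $\E\|n_t-n_{t-1}\|_1\le2\alpha K^2$. Removing the conditioning and applying Lemma~\ref{lem:lazy}, the regret is at most $V^2/(2\alpha)+7\alpha K^2VLT$. Optimizing $\alpha$ gives the claim.
\end{proof}

\subsection{Stationary Demand}

\begin{proposition}
If the vectors $d_1,\dots,d_T$ are i.i.d.\ and only sales are observed, then regret $O(V\sqrt{KT\gamma}+KV^3L\gamma^{3/2})$ is achievable, where $\gamma=\ln(2KVT)$.
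\end{proposition}
\begin{proof}
We use confidence bounds for semi-bandits \citep{kveton} with rare updates \citep{abbasi}. Let $\mu_{ij}=\E\,c_{t,i}(j)$, and let $N_{t,ij}$ be the number of rounds before $t$ in which unit $(i,j)$ was held. Each such round gives a fresh sample with mean $\mu_{ij}$.

We update in round $1$ and whenever some count has just reached a power of two. An update sets the index of each unit to its empirical mean minus $\sqrt{\gamma/N_{t,ij}}$, or to $-1$ if it has no samples. It then chooses a target in $\cZ$ whose units have the smallest total index. There are $O(KV\gamma)$ updates, so Lemma~\ref{lem:lazy} gives $\E\sum_t\|z_t-n_t\|_1=O(KV^3L\gamma)$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/T$, every index in every round lies between $\mu_{ij}-3\sqrt{\gamma/(N_{t,ij}+1)}$ and $\mu_{ij}$. On this event, the mean loss of $z_t$ exceeds the optimal mean loss by at most
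\[
\sum_i\sum_{j\le z_{t,i}}3\sqrt{\frac{\gamma}{N_{t,ij}+1}}+(1+3\sqrt\gamma)\,\|z_t-n_t\|_1 .
\]
Over all rounds, the first term sums to at most $6\sum_{i,j}\sqrt{\gamma N_{T+1,ij}}\le6V\sqrt{KT\gamma}$. The complementary event contributes at most $2V$. Finally, replacing the optimum for the mean loss by the optimum in hindsight adds at most $2V\,\E\max_{i,j}|\sum_t(c_{t,i}(j)-\mu_{ij})|=O(V\sqrt{T\gamma})$.
\end{proof}

\end{document}
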